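\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newenvironment{Proof}[1][Proof]{\par\noindent\textbf{\emph{#1:}} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}

\title{\LARGE\bf $L^p$-asymptotic stability, $2\le p\le\infty$, of entropy solutions of a hardening string with nonlinear and localized damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the quasilinear wave equation $z_{tt}-\sigma(z_x)_x+a(x)g(z_t)=0$ on $(0,1)$ with Dirichlet boundary conditions, for a hardening stress such as $\sigma(s)=s+s^3$. The damping acts on an arbitrary subinterval and satisfies $sg(s)>0$ for $s\neq0$ and $g'(0)>0$, with no monotonicity or growth condition. Solutions may be large and may contain shocks. We prove that bounded entropy solutions are semi-globally exponentially stable in $L^p$ for every $p\in[2,\infty]$, the endpoint $p=\infty$ included. The main tool is a regularizing effect: the energy controls the supremum of $|z_x|+|z_t|$ at later times. When $\sigma$ has power-like growth, every datum of finite energy gives rise to an entropy solution that is bounded for positive times. The decay in the supremum norm is then uniform on bounded sets of the energy space, even for a saturating damping. These last two properties fail for the linear string with a saturating damping.
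\end{abstract}

\section{Introduction}
We are interested in a string with a nonlinear stress-strain law, fixed at both ends and damped on a part of its length:
\begin{equation}\label{prob}
\left\lbrace
\begin{array}{ll}
z_{tt}-\sigma(z_x)_x+a(x)g(z_t)=0 & \hbox{for } (t,x)\in\R_+\times(0,1),\\
z(t,0)=z(t,1)=0 & \hbox{for } t\geq0,\\
z(0,\cdot)=z_0,\quad z_t(0,\cdot)=z_1 & \hbox{on } (0,1).
\end{array}\right.
\end{equation}
The coefficient $a\geq0$ is continuous and is positive on an interval $\omega$, which may be arbitrarily short and lie anywhere. The function $g$ is $C^1$, has the sign of its argument and satisfies $g'(0)>0$. The stress $\sigma$ is smooth and hardening: $\sigma'(0)>0$, $s\sigma''(s)>0$ for $s\ne0$, and $\sigma'''(0)>0$.

\medskip
For $\sigma(s)=s$, the $L^p$ theory of \eqref{prob} goes back to Haraux \cite{Haraux}, who used convex functions of the Riemann invariants $z_x\pm z_t$ as Lyapunov functionals. Chitour, Marx and Prieur \cite{CMP} obtained semi-global exponential decay in $L^p$, $2\le p<\infty$, for bounded data, and in $L^\infty$ for more regular data. Decay in $L^\infty$ for $BV$ data and a damping acting everywhere is proved in \cite{AAD}. A linear localized damping is treated in \cite{KMJC} for $1<p<\infty$ by multipliers. Our starting point is the work of Kafnemer and Chitour \cite{KC}, continued in \cite{CKMM}. It shows that strong solutions decay exponentially in $L^p$, $1<p<\infty$, for a monotone $g$ of arbitrary growth. The key is a bound on $z_t$ in $W^{1,p}$, hence in $L^\infty$, which makes the damping behave like a linear one.

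\medskip
When $\sigma$ is nonlinear, this bound is not available. Smooth solutions of the undamped equation break down \cite{KM}, and a steep wave does so before it reaches the support of $a$. One has to work with entropy solutions. For large data they were constructed by DiPerna \cite{DiPerna} in $L^\infty$, and in \cite{Lin,Shearer} in $L^p$ for certain classes of stresses. They are not known to be unique or to have bounded variation. The stability results that we know for such systems concern either small solutions or a damping acting everywhere. We refer to \cite{DP,CSZ} for small solutions of the damped $p$-system, to \cite{CEGGP} for the boundary stabilization of small $BV$ solutions, and to \cite{PZ} for the exponential decay in $L^2$ of large solutions of the Euler equations with friction on the whole interval. Without damping, Glimm and Lax \cite{GL} proved uniform decay for genuinely nonlinear systems and small data. Chen and Frid \cite{CF} proved decay of large periodic solutions in $L^p$, $p<\infty$, without a rate.

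\medskip
We prove the following results, none of which requires the data to be small or regular.
\begin{enumerate}
\item For $2\le p\le\infty$, every bounded entropy solution satisfies
\[
\|(z_x,z_t)(t)\|_{L^p}\le Ce^{-\gamma t}\|(z_0',z_1)\|_{L^p}.
\]
The rate $\gamma$ depends only on $\sigma$, $a$ and $g$. The constant $C$ also depends on $p$ and on a bound for $\|(z_0',z_1)\|_{L^\infty}$ (Theorem \ref{stability}).
\item If $\sigma$ has power-like growth, the initial energy alone bounds $\|(z_x,z_t)(t)\|_{L^\infty}$ for $t>0$. Entropy solutions with this bound exist for all data of finite energy (Theorems \ref{smoothing} and \ref{existence}). They decay exponentially in $L^\infty$, uniformly for bounded initial energy (Theorem \ref{stability}).
\item On the line and without damping, bounded entropy solutions with compactly supported data are $O(t^{-1/3+\varepsilon})$ in $L^\infty$ (Corollary \ref{line}).
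\end{enumerate}
The second result is due to the shocks. If $\sigma(s)=s$ and $g$ is bounded, then $z_x\pm z_t$ varies by at most $t\|a\|_\infty\|g\|_\infty$ along characteristics. Unbounded data then stay unbounded, and a tall thin pulse of unit energy keeps most of it for an arbitrarily long time.

\medskip
The proofs use Haraux's functionals in the form of convex entropies. Among them are the exponential entropies of Lax \cite{Lax}, whose convexity for a hardening stress was used by Dafermos \cite{Dafermos}. We combine them through the quantitative form of the div-curl lemma of Murat and Tartar \cite{Tartar}, known as the interaction identity (see \cite{GP}). Iteration methods have led to $L^\infty$ bounds for scalar conservation laws in the work of Serre and Silvestre \cite{SS}, which starts from an estimate of this kind, and for isentropic gas dynamics with adiabatic exponent $3$ in the work of Golding \cite{Golding}. The new ingredient here is the identity \eqref{key}. It shows that the interaction of two suitable entropies is positive on the whole state space, although genuine nonlinearity fails at $z_x=0$. At small amplitude the nonlinearity is too weak to remove thin peaks in bounded time. There we use the damping, through a barrier that depends on the solution.

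\medskip
Section \ref{statement} gives the hypotheses, the notion of solution and the convex entropies. Section \ref{wp} is devoted to the regularizing effect and to existence. Exponential stability is proved in Section \ref{stab}, first for $p=2$ and then for all $p\in[2,\infty]$.

\section{Statement of the problem}\label{statement}
The following three hypotheses are in force throughout.

\medskip\noindent
$\mathbf{(H_1)}$ $a:[0,1]\to\R_+$ is continuous, and $a\geq a_0>0$ on a non-empty open interval $\omega\subset(0,1)$.

\medskip\noindent
$\mathbf{(H_2)}$ $g\in C^1(\R)$, $g'(0)>0$, and $sg(s)>0$ for $s\neq0$.

\medskip\noindent
$\mathbf{(H_3)}$ $\sigma\in C^\infty(\R)$, $\sigma(0)=0$, $\sigma'(0)=1$, $\sigma'''(0)>0$, and $s\sigma''(s)>0$ for $s\neq0$.

\medskip\noindent
The value $\sigma'(0)=1$ is only a choice of the unit of time. Note that $\sigma'\geq1$. For unbounded data we add a growth condition, which is satisfied by $\sigma(s)=s+s^3$.

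\medskip\noindent
$\mathbf{(H_4)}$ There is $\kappa\geq1$ such that $\kappa^{-1}\le s\sigma''(s)/\sigma'(s)\le\kappa$ for $|s|\geq1$.

\medskip
Set $U=(u,v)=(z_x,z_t)$ and $f=a\,g(v)$. We extend $u$ as an even function, and $v$ and $f$ as odd functions, of $x\in\T=\R/2\mathbb Z$. Problem \eqref{prob} becomes
\begin{equation}\label{sys}
u_t-v_x=0,\qquad v_t-\sigma(u)_x=-f\qquad\text{in }(0,\infty)\times\T,
\end{equation}
and $f$ has the sign of $v$. The norm $\|\cdot\|_p$ is that of $L^p(0,1)$. The energy is
\[
E(t)=\int_0^1e(U)\,dx,\qquad e(U)=\frac{v^2}2+W(u),\qquad W(u)=\int_0^u\sigma .
\]
An entropy pair is a pair $(\eta,q)$ of smooth functions on $\R^2$ with $q_v=-\eta_u$ and $q_u=-\sigma'(u)\eta_v$. Its dissipation is the distribution
\[
\mu_\eta=-\big(\eta(U)_t+q(U)_x+f\,\eta_v(U)\big).
\]

\begin{Definition}\label{def}
Let $z_0\in H^1_0(0,1)$ and $z_1\in L^2(0,1)$ have finite energy $E(0)$, and let $U_0=(z_0',z_1)$. A function $z$ vanishing at $x=0$ and $x=1$ is an entropy solution of \eqref{prob} if:
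\begin{description}
\item[$(i)$] $U$ is bounded on $(S,T)\times\T$ whenever $0<S<T$, and solves \eqref{sys} in the sense of distributions;
\item[$(ii)$] $\mu_\eta\geq0$ on $(0,\infty)\times\T$ for every convex entropy $\eta$;
\item[$(iii)$] outside a null set of times, $E(t)\le E(0)$, and $U(t)\rightharpoonup U_0$ in $L^2$ as $t\to0$.
\end{description}
It is called bounded if one may take $S=0$ in $(i)$.
\end{Definition}

Since $e(U)-|U|^2/2$ is convex, the convergence in $(iii)$ is strong. From now on, \emph{all times are Lebesgue points of $t\mapsto U(t)\in L^2$}, so that estimates hold for almost every $t$. For a bounded solution, $t=0$ is also allowed. We will often use the following consequence of $(ii)$:
\begin{equation}\label{dom}
\text{if $\eta+\hat\eta$ and $\eta-\hat\eta$ are convex entropies, then }|\mu_{\hat\eta}|\le\mu_\eta .
\end{equation}

The sound speed, the Riemann invariants and the amplitude are defined by
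\[
c=\sqrt{\sigma'(u)},\quad y=\int_0^u\sqrt{\sigma'(s)}\,ds,\quad \rho=y+v,\quad\xi=y-v,\quad w=|y|+|v|=\max(|\rho|,|\xi|).
\]
We have $|u|+|v|\le w$, and the two sides are comparable on bounded sets. Functions of $u$ are also regarded as functions of $y$. We put
\[
\beta=\frac1{2c}\frac{dc}{dy}=\frac{\sigma''(u)}{4c^3},
\]
which has the sign of $y$. The next proposition replaces \cite[Proposition 2.1]{KC}.

\begin{Proposition}\label{entropies}
Let $F,G\in C^\infty(\R)$. There is a unique entropy pair
\[
\eta=A+B,\qquad q=c\,(B-A)
\]
such that $A=F(v)$ and $B=G(v)$ on $\{u=0\}$. We write $\eta=\eta[F,G]$. For each $u$ there are non-negative measures $m_1,m_2$ on $[-|y|,|y|]$, independent of $F$ and $G$, such that $m_1+m_2$ has mass $1-c^{-1/2}$ and
\begin{equation}\label{rep}
\begin{aligned}
A&=c^{-1/2}F(v+y)+\int F(v+s)\,dm_1(s)+\int G(v+s)\,dm_2(s),\\
B&=c^{-1/2}G(v-y)+\int G(v-s)\,dm_1(s)+\int F(v-s)\,dm_2(s).
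\end{aligned}
\end{equation}
If $F$ and $G$ are convex, then $\eta$ is convex. If $G(s)=F(-s)$, then $\eta$ is even in $v$.
\end{Proposition}

\begin{Proof}
The equations for $(\eta,q)$ are equivalent to
\begin{equation}\label{AB}
A_y-A_v=\beta(B-A),\qquad B_y+B_v=\beta(A-B).
\end{equation}
For $\tilde A=c^{1/2}A$ and $\tilde B=c^{1/2}B$, the Cauchy problem reads
\begin{align*}
\tilde A(y,v)&=F(v+y)+\int_0^y\beta(s)\tilde B(s,v+y-s)\,ds,\\
\tilde B(y,v)&=G(v-y)+\int_0^y\beta(s)\tilde A(s,v-y+s)\,ds .
\end{align*}
This Volterra system has a unique solution, which is smooth and is the sum of the Neumann series. For both signs of $y$, the oriented measure $\beta(s)\,ds$ is non-negative. Together with the symmetry $(A,B,v)\mapsto(B,A,-v)$, this gives \eqref{rep}. The mass is found by taking $F=G=1$, for which $A=B=1$.

If $F$ and $G$ are convex, then $A_{vv},B_{vv}\geq0$. Since
\[
\eta_{vv}=A_{vv}+B_{vv},\qquad\eta_{uu}=c^2\eta_{vv},\qquad\eta_{uv}=c\,(A_{vv}-B_{vv}),
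\]
the entropy is convex. If $G(s)=F(-s)$, then \eqref{rep} gives $B(y,v)=A(y,-v)$.
\end{Proof}

We use \eqref{rep} to define $\eta[F,G]$ and its flux for non-smooth convex data as well. For $r\geq0$, let
\[
K(r,t)=\int_0^1(w(t,x)-r)_+\,dx .
\]

\begin{Corollary}\label{mono}
Consider an entropy solution and two times $S<T$. If $\eta$ is a convex entropy, even in $v$, then $f\eta_v(U)\geq0$ and
\begin{equation}\label{diss}
\int_\T\eta(U(T))\,dx+\mu_\eta\big((S,T)\times\T\big)+\int_S^T\!\!\int_\T f\eta_v(U)\,dx\,dt=\int_\T\eta(U(S))\,dx .
\end{equation}
In particular $E$ is non-increasing. So is $\|w(t)\|_\infty$. If $\|w(S)\|_\infty\le R$, then
\begin{equation}\label{Kmono}
K(r,T)\le C_0K(r,S),\qquad\|w(T)\|_p\le C_0\|w(S)\|_p
\end{equation}
for all $r\geq0$ and $p\in[1,\infty]$, where $C_0=2\max_{|y|\le R}c^{1/2}$.
\end{Corollary}

\begin{Proof}
Both $\eta_v$ and $f$ have the sign of $v$, and \eqref{diss} follows by integrating the definition of $\mu_\eta$. By approximation, $\int\eta(U)\,dx$ is also non-increasing for $F=G=(|s|-r)_+$. For this choice, \eqref{rep} gives
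\[
c^{-1/2}(w-r)_+\le\eta\le2(w-r)_+ .
\]
Taking $r=\|w(S)\|_\infty$ shows that $\|w\|_\infty$ is non-increasing, and the bound on $K$ follows. Finally, $\|w\|_1=K(0,\cdot)$ and
\begin{equation}\label{layer}
\|w(t)\|_p^p=p(p-1)\int_0^\infty r^{p-2}K(r,t)\,dr,\qquad1<p<\infty .
\end{equation}
\end{Proof}

\section{Regularization and existence}\label{wp}
In this section the lower bound on $a$ plays no role, and $a\equiv0$ is allowed.

\begin{Theorem}\label{smoothing}
Assume $\mathbf{(H_1)}$--$\mathbf{(H_4)}$. There is $C>0$, depending only on $\sigma$, $a$ and $g$, such that every entropy solution satisfies
\begin{equation}\label{smooth}
\|w(t)\|_\infty\le C\max\left\{\Big(\frac{E(0)^2}{t^3}\Big)^{1/10},\ \frac{E(0)^2}{t^3}\right\}\qquad\text{for a.e. }t\in(0,1).
\end{equation}
Without $\mathbf{(H_4)}$, the estimate holds for bounded entropy solutions with $\|w(0)\|_\infty\le R$, with $C$ depending also on $R$.
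\end{Theorem}

\begin{Theorem}\label{existence}
Assume $\mathbf{(H_1)}$--$\mathbf{(H_3)}$. For $(z_0,z_1)\in W^{1,\infty}(0,1)\times L^\infty(0,1)$ with $z_0(0)=z_0(1)=0$, Problem \eqref{prob} has a bounded entropy solution. If $\mathbf{(H_4)}$ also holds, it has an entropy solution for all data of finite energy.
\end{Theorem}

\begin{Remark}
The first part of Theorem \ref{existence} is a direct adaptation of \cite{DiPerna}. We do not claim uniqueness: all our estimates apply to every solution in the sense of Definition \ref{def}. The exponents in \eqref{smooth} have not been optimized.
\end{Remark}

By $\mathbf{(H_3)}$, on each set $\{|y|\le R\}$ we have
\begin{equation}\label{struct}
\frac{C^{-1}|y|}{1+y^2}\le|\beta|\le\frac{C|y|}{1+y^2},\qquad|u|\,c\le C|y|,\qquad y^2\le CW(u).
\end{equation}
Under $\mathbf{(H_4)}$ the constant is independent of $R$. Indeed, in that case $c(u)\le Cc(u/2)$. Moreover
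\[
\tfrac12|u|\,c(u/2)\le|y|\le|u|\,c(u),\qquad W(u)\geq\tfrac18u^2c(u/2)^2,
\]
and so $y\beta$ is comparable to $u\sigma''(u)/\sigma'(u)$.

In the next two subsections, we work on a set $\{|y|\le R\}$, $R\le\infty$, on which \eqref{struct} holds and which contains the values of the solution. Constants depend only on the constant in \eqref{struct}, on $\|a\|_\infty$ and on $\sup_{0<|s|\le1}g(s)/s$.

\subsection{Exponential entropies}
For $k>0$, let $Y_k$ and $Z_k$ be the solutions of $X''=k^2\sigma'(u)X$ with
\[
Y_k(0)=1,\quad Y_k'(0)=0,\qquad Z_k(0)=0,\quad Z_k'(0)=k .
\]
Primes denote derivatives in $u$. We have $Y_k\geq1$ and $Z_k'>0$, while $Y_k'$ and $Z_k$ have the sign of $u$. Consider the entropy pairs
\begin{align*}
\eta_k&=\cosh(kv)\,Y_k(u),& q_k&=-\sinh(kv)\,Y_k'(u)/k,\\
\hat\eta_k&=\sinh(kv)\,Z_k(u),&\hat q_k&=-\cosh(kv)\,Z_k'(u)/k .
\end{align*}
With $F(s)=\cosh(ks)$, we have $\eta_k+\hat\eta_k=\eta[F,0]$ and $\eta_k-\hat\eta_k=\eta[0,F]$. These two entropies are convex and non-negative, and $|q_k|\le c\,\eta_k$ by \eqref{rep}. Letting $v\to\infty$ for the last two inequalities below, we get
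\begin{equation}\label{basic}
|\hat\eta_k|\le\eta_k,\qquad|\mu_{\hat\eta_k}|\le\mu_{\eta_k},\qquad|Z_k|\le Y_k,\qquad|Y_k'|\le kc\,Y_k .
\end{equation}

\begin{Lemma}\label{ode}\textbf{(Positivity of the interaction)}
Let $k>0$ and $\frac32k\le l\le2k$. Then
\begin{gather}
C^{-1}(1+k|y|)^{-C}e^{k|y|}\le Y_k\le e^{k|y|},\qquad|\hat q_k|\le C(1+k|y|)\,\eta_k,\label{Ybound}\\
\hat\eta_l\,q_k-\eta_k\,\hat q_l\ \geq\ \frac{\eta_{k+l}}{C(1+k^2)(1+k|y|)^C}.\label{pos}
\end{gather}
\end{Lemma}

\begin{Proof}
Replacing $\sigma$ by $-\sigma(-\,\cdot)$, we may assume $u\geq0$. The upper bound on $Y_k$ follows from \eqref{basic}. The function $P=Y_k+Y_k'/(kc)$ satisfies $1\le P\le2Y_k$ and
\[
\frac{dP}{dy}=kP-2\beta\frac{Y_k'}{kc}\geq(k-\beta)P .
\]
Since $\beta\le C/y$, integration from $1/k$ gives $P\geq(ky)^{-C}e^{ky-1}$ for $ky\geq1$. For $ky\le1$ we use $Y_k\geq1$. This proves the lower bound.

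The Wronskian is $Y_kZ_k'-Y_k'Z_k=k$, so $Z_k=kY_k\int_0^uY_k^{-2}$. Using $1\le Y_k\le e^{ky}$ and the monotonicity of $c$, we obtain
\begin{equation}\label{Zbound}
\frac{1-e^{-2ky}}{2c}\,Y_k\le Z_k\le ku\,Y_k .
\end{equation}
The Wronskian also gives $Z_k'/k\le1+cZ_k\le C(1+ky)Y_k$, which completes \eqref{Ybound}.

Now set $d=Y_kZ_l'/l-Z_lY_k'/k$. As $Z_lY_k'\geq0$,
\begin{equation}\label{Dd}
\hat\eta_lq_k-\eta_k\hat q_l\geq\cosh(kv)\cosh(lv)\,d .
\end{equation}
Differentiation gives $d'=(l-k)\big(\sigma'Y_kZ_l-Y_k'Z_l'/(kl)\big)$, and then
\begin{equation}\label{key}
d''=(l-k)^2\sigma'\,d+(l-k)\,\sigma''\,Y_kZ_l,\qquad d(0)=1,\quad d'(0)=0 .
\end{equation}
The last term of the equation is non-negative. Hence
\[
d(u)\geq1+\frac k2\int_0^u(u-s)\,\sigma''(s)\,Y_k(s)Z_l(s)\,ds .
\]
If $ky\le2$, then $d\geq1\geq e^{-6}e^{(k+l)y}$. If $ky\geq2$, we keep only those $s$ for which $y_1=y(s)$ lies in $[y-1/k,y]\subset[y/2,y]$. For such $s$,
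\[
\sigma''(s)\,ds=4c(s)^2\beta(y_1)\,dy_1,\qquad Z_l(s)\geq\frac{Y_l(s)}{4c(s)},\qquad u-s\geq\frac{y-y_1}{c(u)},
\]
and $c(u)\le Cc(s)$ because $\beta\le C/y$. Therefore
\[
d\geq\frac kC\int_{y-1/k}^y(y-y_1)\,\beta\,Y_kY_l\,dy_1\geq\frac1C\,\frac{y}{k(1+y^2)}\,\frac{e^{(k+l)y}}{(ky)^C}\geq\frac{e^{(k+l)y}}{C(1+k^2)(ky)^{C+1}} .
\]
We conclude by \eqref{Dd}, since $e^{(k+l)y}\geq Y_{k+l}$ and $2\cosh(kv)\cosh(lv)\geq\cosh((k+l)v)$.
\end{Proof}

\subsection{The regularizing effect}
Let $\chi$ be the function on $\T$ equal to $1-x/2$ on $(0,2)$. Then $0\le\chi\le1$ and
\begin{equation}\label{chi}
(\chi*h)_x=h-\langle h\rangle,\qquad\text{where }\langle h\rangle=\frac12\int_\T h\,dx .
\end{equation}
By Corollary \ref{mono}, the quantities $I_k(t)=\int_0^1\eta_k(U(t,x))\,dx$ are non-increasing.

\begin{Lemma}\label{inter}\textbf{(A multiplier depending on the solution)}
Let $0<T-S\le1$, $\|w(S)\|_\infty\le M$ and $\frac32k\le l\le2k$. Then
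\[
I_{k+l}(T)\le\frac C{T-S}\Big(k^2+\frac1k\Big)(1+kM)^C\,I_k(S)\,I_l(S).
\]
\end{Lemma}

\begin{Proof}
Write $\eta,q,\hat\eta,\hat q$ for $\eta_k(U),q_k(U),\hat\eta_l(U),\hat q_l(U)$. Consider on $(S,T)\times\T$ the measures $\nu=\eta_t+q_x$ and $\hat\nu=\hat\eta_t+\hat q_x$. By \eqref{diss}, the total variation of $\nu$ is at most $2I_k(S)$.

To estimate $\hat\nu$, note that $|f\,\partial_v\hat\eta_l|\le l|f|\cosh(lv)Y_l$. Where $|v|\le\min(1,1/l)$, we have $l|f|\le C$. Elsewhere, $\cosh(lv)\le C(1+1/l)|\sinh(lv)|$. Thus
\[
|f\,\partial_v\hat\eta_l|\le C\eta_l+C(1+1/l)\,f\,\partial_v\eta_l .
\]
By \eqref{basic} and \eqref{diss}, the total variation of $\hat\nu$ is at most $C(1+1/k)I_l(S)$.

We multiply the equation for $\hat\eta$ by $\chi*\eta$. Since $q$ is odd in $x$, we have $\langle q\rangle=0$. For smooth functions, \eqref{chi} gives
\[
\int_\T(\hat\eta q-\eta\hat q)=-\frac d{dt}\int_\T\hat\eta\,(\chi*\eta)-2\langle\eta\rangle\langle\hat q\rangle+\int_\T\hat\eta\,(\chi*\nu)+\int_\T\hat\nu\,(\chi*\eta).
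\]
We apply this identity to mollifications of $\eta,q,\hat\eta,\hat q$ in $(t,x)$, by a kernel even in $x$, and integrate over a compact subinterval of $(S,T)$. We bound the right-hand side using $|\chi*h|\le\|h\|_{L^1(\T)}$, \eqref{basic} and \eqref{Ybound}. The left-hand side passes to the limit because the four functions are bounded. This yields
\[
\int_S^T\!\!\int_\T(\hat\eta q-\eta\hat q)\,dx\,dt\le C\Big(1+\frac1k+kM\Big)I_k(S)I_l(S).
\]
The lemma follows from \eqref{pos} and the monotonicity of $I_{k+l}$.
\end{Proof}

A Moser iteration now shows that thin peaks cannot persist.

\begin{Lemma}\label{peak}\textbf{(Reduction of the amplitude)}
For every $\vartheta>1$ there are $\varepsilon_0,\delta\in(0,\frac12)$ with the following property. Let $M>0$ and $0<\tau\le1$, and suppose that
\[
\|w(t_0)\|_\infty\le M,\qquad\big|\{x\in(0,1):w(t_0,x)>M/2\}\big|\le\varepsilon_0\big(\tau\min(M^2,M^{-1})\big)^\vartheta .
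\]
Then $\|w(t)\|_\infty\le(1-\delta)M$ for $t\geq t_0+\tau$.
\end{Lemma}

\begin{Proof}
Write the right-hand side of the second assumption as $e^{-\lambda}$. Then $\lambda\geq\log(1/\varepsilon_0)\geq1$ for small $\varepsilon_0$. The constants below do not depend on $\varepsilon_0$. Define
\[
k_0=2\lambda/M,\qquad k_1=2k_0,\qquad k_{j+2}=k_j+k_{j+1},
\]
so that $\frac32k_j\le k_{j+1}\le2k_j$. Choose times $t_j$ with $2^{-j-2}\tau\le t_{j+1}-t_j\le2^{-j-1}\tau$, and put $J_j=I_{k_j}(t_j)$. We have
\[
\frac1\tau\Big(k_0^2+\frac1{k_0}\Big)\le\frac{5\lambda^2}{\tau\min(M^2,M^{-1})}\le5\lambda^2e^{\lambda/\vartheta}.
\]
Lemma \ref{inter} on $(t_{j+1},t_{j+2})$ therefore gives
\[
J_{j+2}\le\Lambda\,b^jJ_jJ_{j+1},\qquad\Lambda=C\lambda^Ce^{\lambda/\vartheta}\geq1,
\]
with a constant $b\geq1$. The numbers $X_j=\Lambda b^{j+1}J_j$ satisfy $X_{j+2}\le X_jX_{j+1}$.

Since $\eta_k\le e^{kw}$, the assumptions give
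\[
J_j\le e^{k_jM/2}+e^{-\lambda}e^{k_jM}\le2e^{-\lambda}e^{k_jM}.
\]
Take $\delta=(1-1/\vartheta)/5$. If $\varepsilon_0$ is small enough, then for $j=0,1$,
\[
X_j\le C\lambda^Ce^{-5\delta\lambda}e^{k_jM}\le e^{-4\delta\lambda}e^{k_jM}\le e^{(1-\delta)k_jM}.
\]
By induction, $X_j\le e^{(1-\delta)k_jM}$ for every $j$. For $t\geq t_0+\tau$, \eqref{Ybound} then yields
\[
\int_0^1e^{k_jw(t,x)}dx\le C(1+k_jM)^Ce^{(1-\delta)k_jM}.
\]
It remains to take the power $1/k_j$ and let $j\to\infty$.
\end{Proof}

\begin{Proof}[Proof of Theorem \ref{smoothing}]
We may assume $E(0)>0$. By \eqref{struct}, $|\{w>M/2\}|\le CE(0)/M^2$ at all times. The second assumption of Lemma \ref{peak}, with $\vartheta=3/2$, thus holds for
\[
\tau=\tau(M)=C\,E(0)^{2/3}\max(M^{-10/3},M^{-1/3}).
\]
Fix $M$ with $\tau(M)\le1$ and let $M_j=(1-\delta)^{-j}M$. Then $\tau(M_j)\le(1-\delta)^{j/3}\tau(M)$. Pick a time $s\in(0,t/2)$, and $n$ such that $\|w(s)\|_\infty\le M_n$. Applying Lemma \ref{peak} successively to $M_n,\dots,M_1$, we reach the bound $M$ after a time at most
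\[
2\sum_{j\geq1}\tau(M_j)\le C'\tau(M),
\]
where $C'\geq1$ does not depend on $n$. Hence $\|w(t)\|_\infty\le M$ as soon as $C'\tau(M)\le t/2$. This is \eqref{smooth}.
\end{Proof}

The argument is local in time, and it has not used the constraint $\int_0^1u\,dx=0$. This gives a decay estimate for large solutions on the line.

\begin{Corollary}\label{line}
Assume $\mathbf{(H_3)}$. Let $U\in L^\infty((0,\infty)\times\R)$ solve \eqref{sys} with $f=0$ and satisfy $\mu_\eta\geq0$ for all convex entropies. Suppose that $U(t)\to U_0$ in $L^1_{\rm loc}$ as $t\to0$, where $U_0$ has compact support. Then for every $\varepsilon>0$ there is $C$ such that
\[
\|U(t)\|_{L^\infty(\R)}\le Ct^{-1/3+\varepsilon}\qquad\text{for a.e. }t\geq1 .
\]
\end{Corollary}

\begin{Proof}
Let $w\le R$. The energy flux satisfies $|v\sigma(u)|\le Ce(U)$, so $U$ is supported in $\{|x|\le V(1+t)\}$ for some $V\geq1$. Fix $t\geq1$ and set $L=5Vt$. For $s\le1/(5V)$, the function $U(Ls,L(x-\frac12))$ vanishes near $x=0$ and $x=1$. It therefore extends by reflection to a solution on $\T$ that satisfies the entropy inequalities.

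By \eqref{Kmono}, this solution obeys $\|w\|_1\le C/t$. For $M\le2R$, the second assumption of Lemma \ref{peak} holds with $\tau(M)=C(tM)^{-1/\vartheta}M^{-2}$. As in the preceding proof, the level $M=Ct^{-1/(1+2\vartheta)}$ is reached before $s=1/(5V)$ if $C$ is large. We take $\vartheta$ close to $1$.
\end{Proof}

The exponent $1/3$ is the one of the scalar law $u_t+(u^3)_x=0$.

\subsection{Existence of solutions}
We use DiPerna's compactness theorem \cite{DiPerna}, combined with Murat's lemma \cite{Murat}, in the following form. Assume that $\sigma'>0$ and $s\sigma''(s)>0$ for $s\ne0$. Let $(U^n)$ be bounded in $L^\infty$ on a bounded open subset of the plane. Suppose that, for each entropy pair, $\eta(U^n)_t+q(U^n)_x$ is the sum of a bounded sequence of measures and a sequence tending to $0$ in $H^{-1}$. Then a subsequence of $(U^n)$ converges almost everywhere.

\medskip
\begin{Proof}[Proof of Theorem \ref{existence}]

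\noindent\textbf{Bounded data.} Let $M=\|w(0)\|_\infty$. We mollify $U_0$ on $\T$ by an even kernel. Since $w$ and $e$ are convex functions of $U$, this increases neither $\|w\|_\infty$ nor the energy. Choose $0\le a_n\in C_c^\infty(0,1)$ converging boundedly to $a$ on $(0,1)$. Choose smooth $g_n$ with $sg_n(s)\geq0$, converging locally uniformly to $g$. Consider \eqref{sys} with these coefficients and with the term $U_{xx}/n$ added on the right.

The local smooth solution $U^n$ has the required parities, by uniqueness, and
\[
\eta(U^n)_t+q(U^n)_x+f^n\eta_v(U^n)=\tfrac1n\eta(U^n)_{xx}-\tfrac1nD^2\eta(U^n)(U^n_x,U^n_x).
\]
The proof of Corollary \ref{mono} gives $w\le M$, so $U^n$ is global. Taking $\eta=e$ bounds the energy by $E(0)$, and also bounds $\frac1n\iint|U^n_x|^2$. The compactness theorem applies, and the limit is a bounded entropy solution.

\medskip\noindent\textbf{Data of finite energy.} Let $U^n$ be bounded entropy solutions whose data are mollifications of $U_0$. Their energies are at most $E(0)$. By Theorem \ref{smoothing}, for each $S>0$ they satisfy a common bound $w\le M$ for $t\geq S$.

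By \eqref{rep}, the values of an entropy $\eta[F,G]$ on $\{w\le M\}$ involve $F$ and $G$ only on $[-M,M]$. We may thus assume that $F''$ and $G''$ are bounded. Since $e=\eta[s^2/4,s^2/4]$, the entropies $Ce\pm\eta$ are then convex for large $C$. By \eqref{dom} and \eqref{diss}, the measures $\mu_\eta$ associated with $U^n$ are uniformly bounded on $\{t>S\}$. A diagonal subsequence therefore converges almost everywhere. The limit satisfies $(i)$, $(ii)$ and $E(t)\le E(0)$.

It remains to check the initial condition. By \eqref{struct} we have $|\sigma(u)|\le|u|c^2\le C(1+W(u))$, so $v^n$ and $\sigma(u^n)$ are bounded in $L^\infty(\R_+;L^1)$. For every $\lambda>0$, \eqref{diss} gives
\[
\int_0^t\!\!\int_0^1|f^n|\le t\,\|a\|_\infty\max_{|s|\le\lambda}|g(s)|+\frac{E(0)}\lambda .
\]
By \eqref{sys}, $U^n(t)-U^n(0)$ tends to $0$ in the sense of distributions as $t\to0$, uniformly in $n$. This gives $(iii)$.

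In both cases $u$ is even with zero mean, and $z=\int_0^xu$ is the required solution.
\end{Proof}

\section{Exponential stability}\label{stab}
We come to the main result.

\begin{Theorem}\label{stability}
Assume $\mathbf{(H_1)}$--$\mathbf{(H_3)}$. There is $\gamma>0$, depending only on $\sigma$, $a$ and $g$, such that the following holds.
\begin{description}
\item[$(i)$] For all $p\in[2,\infty]$ and $R>0$ there is $C_{p,R}$ such that every bounded entropy solution with $\|(z_0',z_1)\|_\infty\le R$ satisfies
\[
\|(z_x,z_t)(t)\|_p\le C_{p,R}\,e^{-\gamma t}\,\|(z_0',z_1)\|_p\qquad\text{for a.e. }t\geq0 .
\]
\item[$(ii)$] If $\mathbf{(H_4)}$ also holds, then for all $R>0$ there is $C_R$ such that every entropy solution with $E(0)\le R$ satisfies
\[
E(t)\le C_R\,e^{-2\gamma t}E(0),\qquad\|(z_x,z_t)(t)\|_\infty\le C_R\,e^{-\gamma t}E(0)^{1/5}\qquad\text{for a.e. }t\geq1 .
\]
\end{description}
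\end{Theorem}

We first prove that the energy decays, at a rate depending on the amplitude. By Theorem \ref{smoothing}, the solution then becomes uniformly small. In that regime we estimate its level sets.

\subsection{Decay of the energy}
\begin{Proposition}\label{energy}
For every $R>0$ there is $C_R$ such that, if $\|w(S)\|_\infty\le R$, then
\[
E(t)\le E(S)\,e^{1-(t-S)/C_R}\qquad\text{for }t\geq S .
\]
\end{Proposition}

\begin{Proof}
Constants depend on $R$, and double integrals are over $(S,T)\times(0,1)$. Let $\mathcal D(t)=\int_0^1vf\,dx$. By $\mathbf{(H_2)}$, $g(s)/s$ lies between two positive constants for $0<|s|\le R$. Together with \eqref{diss}, this gives
\begin{equation}\label{D}
\|f\|_2^2+\int_\omega v^2dx\le C\mathcal D,\qquad\int_S^T\mathcal D\,dt+\mu_e\big((S,T)\times\T\big)\le2E(S).
\end{equation}
Choose $0\le\phi\in C_c^\infty(\omega)$ with $\int\phi=1$, and set
\[
\Phi(x)=\int_0^x\phi,\qquad\bar u(t)=\int_0^1\phi\,u\,dx .
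\]
Then $\bar u'=-\int\phi'v\,dx$, so that $|\bar u'|^2\le C\mathcal D$.

\medskip\noindent\textbf{First multiplier.} The function $uv$ is an entropy, with flux $-(v^2/2+u\sigma(u)-W(u))$. Since $\sigma'\geq1$, the entropies $e\pm uv$ are convex, and $|\mu_{uv}|\le\mu_e$. Subtracting the equation for $\bar uv$, we get
\begin{equation}\label{mom}
\big((u-\bar u)v\big)_t-Q_x=-\mu_{uv}-(u-\bar u)f-\bar u'v,
\end{equation}
where
\[
Q=\frac{v^2}2+W(\bar u)-W(u)-\sigma(u)(\bar u-u).
\]
The function $Q$ is comparable to $v^2+(u-\bar u)^2$. As $\int_0^1u\,dx=0$, we have $\|u\|_2\le\|u-\bar u\|_2$, and so $E\le C\int_0^1Q\,dx$.

We test \eqref{mom} with $x-\Phi(x)$, which vanishes at $0$ and $1$ and is extended by zero to a Lipschitz function on $\T$. By \eqref{D},
\[
\iint(1-\phi)Q\le CE(S)+C\int_S^T\sqrt{E\mathcal D}\,dt .
\]
Consequently
\begin{equation}\label{m1}
\int_S^TE\,dt\le CE(S)+C\int_S^T\sqrt{E\mathcal D}\,dt+C\iint\phi\,(u-\bar u)^2 .
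\end{equation}

\noindent\textbf{Second multiplier.} The function $\psi=\int_0^x\phi\,(u-\bar u)$ is Lipschitz, vanishes outside $\omega$, and satisfies
\[
\psi_t=\phi v-\int_0^x\phi'v-\Phi\,\bar u',\qquad\|\psi_t\|_2^2\le C\mathcal D,\qquad\|\psi\|_2^2\le CE .
\]
We test the second equation of \eqref{sys} with $\psi$. Using $\sigma'\geq1$ and $\int\phi\,(u-\bar u)\,dx=0$, we find
\begin{equation}\label{m2}
\begin{aligned}
\iint\phi\,(u-\bar u)^2\le\iint\sigma(u)\psi_x&=-\Big[\int_0^1v\psi\,dx\Big]_S^T+\iint(v\psi_t-f\psi)\\
&\le CE(S)+C\int_S^T\sqrt{E\mathcal D}\,dt .
\end{aligned}
\end{equation}
From \eqref{m1}, \eqref{m2}, \eqref{D} and Young's inequality, $\int_S^TE\,dt\le C_RE(S)$. The same holds with $S$ replaced by any later time. For a non-increasing function, this integral inequality implies the stated decay \cite[Theorem 8.1]{Komornik}.
\end{Proof}

\begin{Remark}
Once the solution is known to be bounded, this proof uses only that $\sigma'$ has a positive lower bound. The sign of $\sigma''$ is needed for the $L^\infty$ estimates.
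\end{Remark}

\subsection{Level sets of small solutions}
\begin{Lemma}\label{barrier}\textbf{(Barrier estimate)}
There is $C_1\geq1$ such that, for every $N\geq1$, there are $T_N,C_N\geq1$ with the following property. If
\[
\|w(t_0)\|_\infty\le M\le1,\qquad r>0,\qquad r\geq C_N\|w(t_0)\|_1,
\]
then for $t\geq t_0+T_N$,
\begin{equation}\label{level}
K(r,t)\le C_1K(Nr,t_0)+C_NM^2K(r/4,t_0).
\end{equation}
\end{Lemma}

\begin{Proof}
We take $t_0=0$ and put $n=\|w(0)\|_1$. By \eqref{Kmono}, $\|w(t)\|_1\le Cn$. Since $\sigma''(0)=0$, we have $c=1+O(M^2)$, and the measures in \eqref{rep} have mass $O(M^2)$.

Extend $a$ evenly. Then $f=a\theta\,(\rho-\xi)/2$ on $\T$, where $\theta(t,x)$ lies between two positive constants. Hence there are a constant $L$ and a smooth function $\alpha\geq0$ on $\T$, not identically zero, both depending only on $a$ and $g$, such that
\begin{equation}\label{flow}
f\geq\alpha\rho-L|\xi|\qquad\text{wherever }\rho\geq0 .
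\end{equation}

\noindent\textbf{Step 1: construction of the barrier.} Let $\eta^-=\eta[0,|\cdot|]$, with flux $q^-$. By \eqref{rep}, both $\eta^-$ and $q^-$ equal $|\xi|+O(M^2w)$, and $\eta^-\geq0$. Approximating $|s|$ by $\sqrt{s^2+\varepsilon^2}$, we obtain
\[
\eta^-(U)_t+q^-(U)_x\le2|f|\le Cw .
\]
Put $\Psi=\chi*\eta^-(U)$. Since $\chi\geq0$, \eqref{chi} gives, in the sense of distributions,
\[
0\le\Psi\le Cn,\qquad|\Psi_x|\le C(w+n),\qquad\Psi_t-\Psi_x\le-2|\xi|+CM^2w+Cn .
\]
For a large constant $C_*$, the function $\Theta=\frac L2\big(C_*n(1+t)-\Psi\big)$ therefore satisfies
\[
0\le\Theta\le Cn(1+t),\qquad\Theta_t-\Theta_x\geq L|\xi|-CM^2w .
\]
The function $h(t,x)=\exp\big(-\int_0^t\alpha(x+s)\,ds\big)$ solves $h_t-h_x=-\alpha h$. Choose $T_N\geq2$ such that $h\le1/(4N)$ for $t\geq T_N-1$. Take $C_N$ so large that $n\le r$ and $\Theta\le r/4$ for $t\le T_N$. The barrier is
\[
\ell=\frac r2+Nr\,h+\Theta .
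\]
On $[0,T_N]\times\T$ it satisfies
\begin{gather}
\ell\geq r/2,\qquad\ell(0,\cdot)\geq Nr,\qquad\ell(t,\cdot)\le r\ \text{ for }t\geq T_N-1,\label{l1}\\
\ell_t-\ell_x\geq-\alpha\ell+L|\xi|-CM^2w,\qquad|\ell_x|\le C_N(r+w).\label{l2}
\end{gather}
Here and below, $C_N$ is enlarged when necessary.

\medskip\noindent\textbf{Step 2: the entropy inequality at a variable level.} Let $F$ be smooth and convex, with $F=0$ on $\R_-$ and $0\le F'\le1$. Let $\eta=\eta[F,0]$, with flux $q$. These functions and their derivatives will be evaluated at $(u,v-\ell)$. By \eqref{rep},
\begin{gather}
c^{-1/2}F(\rho-\ell)\le\eta\le2(w-\ell)_+,\qquad\eta_v\geq0,\label{e1}\\
|\eta_v-F'(\rho-\ell)|+|\eta_v+q_v|\le CM^2\,\mathbf 1_{\{w>\ell\}} .\label{e2}
\end{gather}
For each constant $\lambda$, the translate $\eta(u,v-\lambda)$ is a convex entropy. Suppose first that $\ell$ is smooth. We test the inequality for this translate with $\varphi(t)\,\zeta_\varepsilon(\lambda-\ell(t,x))$, where $\varphi\geq0$ and $\zeta_\varepsilon$ is a mollifier. We then integrate in $\lambda$, integrate by parts in that variable, and let $\varepsilon\to0$. The result is
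\[
\frac d{dt}\int_\T\eta\,dx\le-\int_\T\big((f+\ell_t-\ell_x)\,\eta_v+\ell_x\,(\eta_v+q_v)\big)\,dx .
\]
We apply this to mollifications of our barrier in $(t,x)$. As $\eta_v\geq0$, we may replace $\ell_t-\ell_x$ by the mollification of its lower bound in \eqref{l2}. All the remaining terms converge boundedly almost everywhere. In the limit,
\begin{equation}\label{var}
\frac d{dt}\int_\T\eta\,dx\le-\int_\T\big(H\eta_v+\ell_x(\eta_v+q_v)\big)\,dx,\qquad H=f-\alpha\ell+L|\xi|-CM^2w .
\end{equation}

\noindent\textbf{Step 3: conclusion.} Where $\rho>\ell$, \eqref{flow} gives $H\geq-CM^2w$. Where $w>\ell$, we have $w>r/2$, and so $|H|+|\ell_x|\le C_Nw$. By \eqref{e2} and \eqref{Kmono}, the right-hand side of \eqref{var} is at most
\[
C_NM^2\int_{\{w>r/2\}}w\,dx\le C_NM^2K(r/4,0).
\]
We integrate up to a time $t_1\in[T_N-1,T_N]$ and let $F$ tend to $s\mapsto s_+$. By \eqref{l1} and \eqref{e1},
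\[
\int_\T(\rho(t_1,x)-r)_+\,dx\le CK(Nr,0)+C_NM^2K(r/4,0),
\]
with $C$ independent of $N$. The same bound holds for $-\rho$, because $-z$ solves \eqref{prob} with $-\sigma(-\,\cdot)$ and $-g(-\,\cdot)$, which satisfy our hypotheses. Since $\xi(t,x)=\rho(t,-x)$,
\[
K(r,t_1)\le\int_\T(|\rho(t_1,x)|-r)_+\,dx .
\]
Finally, \eqref{Kmono} extends the estimate to all later times.
\end{Proof}

\subsection{Proof of Theorem \ref{stability}}
Let $C_0$ be the constant in \eqref{Kmono} for $R=1$, and fix $N\geq16$ such that $C_0(C_1/N)^{1/2}\le1/8$. Consider a time $s$ at which
\[
0<M:=\|w(s)\|_\infty\le1 .
\]
For such amplitudes, $E$ is comparable to $\|w\|_2^2$. By Proposition \ref{energy}, there is $T'$, independent of the solution, such that
\begin{equation}\label{L1}
\|w(t)\|_1\le\frac{\|w(s)\|_2}{16\,C_0C_N}\qquad\text{for }t\geq s+T' .
\end{equation}
Set $T_*=T'+2T_N+2$. We claim that for each $p\in[2,\infty]$ there is $M_p\in(0,1]$ such that, if $M\le M_p$, then
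\begin{equation}\label{claim}
\|w(t)\|_p\le(1-\delta)\|w(s)\|_p\qquad\text{for }t\geq s+T_* .
\end{equation}
Here $\delta<1/2$ is given by Lemma \ref{peak} with $\vartheta=3/2$ and $R=1$.

\medskip\noindent\textbf{Case $2\le p<\infty$.} Take $t_0\in[s+T',s+T'+1]$ and $r_0=C_N\|w(t_0)\|_1$. In \eqref{layer}, we use \eqref{level} for $r>r_0$, and $K(r,t)\le C_0\|w(t_0)\|_1$ for $r\le r_0$. For $t\geq t_0+T_N$, this gives
\[
\|w(t)\|_p^p\le\big(C_1N^{1-p}+4^{p-1}C_NM^2\big)\|w(t_0)\|_p^p+p\,C_0C_N^{p-1}\|w(t_0)\|_1^p .
\]
We take $p$-th roots and use \eqref{Kmono}, \eqref{L1} and $\|w(s)\|_2\le\|w(s)\|_p$. The result is
\[
\|w(t)\|_p\le\Big(\frac18+4C_0(C_NM^2)^{1/p}+\frac18\Big)\|w(s)\|_p .
\]
For small $M$ the factor is at most $1/2$, which proves \eqref{claim}.

\medskip\noindent\textbf{Case $p=\infty$.} By \eqref{L1}, Lemma \ref{barrier} applies for all $t_0\geq s+T'$ and $r\geq M/16$. For such $r$ we have $Nr\geq M$, so the first term on the right of \eqref{level} vanishes. The choice $r=M/16$ gives
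\[
K(M/16,t)\le C_NM^3\qquad\text{for }t>s+T'+T_N .
\]
A second application, with $r=M/4$, gives $K(M/4,t)\le C_N^2M^5$ for $t>s+T'+2T_N$. At these times,
\[
\big|\{w(t,\cdot)>M/2\}\big|\le4C_N^2M^4\le\varepsilon_0M^3
\]
if $M$ is small. Lemma \ref{peak} with $\tau=1$ now gives \eqref{claim}.

\medskip\noindent\textbf{End of the proof.} Let $\gamma=-\log(1-\delta)/(T_*+1)$, which depends neither on $p$ nor on the solution. Under the assumptions of $(i)$, Proposition \ref{energy} shows that $E(t)\to0$, uniformly for given $R$. We apply Theorem \ref{smoothing} from a late initial time. It gives $\|w(s)\|_\infty\le M_p$ at a time $s$ bounded in terms of $p$ and $R$. Up to that time, \eqref{Kmono} gives $\|w(t)\|_p\le C_R\|w(0)\|_p$. Afterwards we iterate \eqref{claim}, and obtain
\[
\|w(t)\|_p\le C_{p,R}\,e^{-\gamma t}\|w(0)\|_p .
\]
Since $w$ is comparable to $|U|$ on bounded sets, this proves $(i)$.

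Under the assumptions of $(ii)$, Theorem \ref{smoothing} gives $\|w(s)\|_\infty\le C_RE(0)^{1/5}$ at a time $s\in(\frac12,1)$. From then on the solution is bounded in terms of $R$, and $E$ is comparable to $\|U\|_2^2$. It remains to apply $(i)$ from time $s$, with $p=2$ and $p=\infty$.\hfill$\blacksquare$

\end{document}
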